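\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{{\rm gph\,}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\yba}{\bar y^\ast}
\newcommand{\lb}{\bar\lambda}
\newcommand{\yt}{\tilde y}
\newcommand{\zt}{\tilde z}
\newcommand{\B}{{\cal B}}
\newcommand{\E}{{\cal E}}
\newcommand{\T}{{\cal T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}[1]{{\rm d}(#1)}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\argmax}{\mathop{\rm arg\,max}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{The Gfrerer--Ye constraint qualification for mathematical programs with equilibrium constraints via a cubic penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

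\begin{abstract}
In this paper, we give a short proof of the sufficient condition of Gfrerer and Ye for metric subregularity of the constraints of a mathematical program with equilibrium constraints (MPEC). The assumptions and the conclusion are unchanged. We replace the regular normal cone by the gradient of a cubic penalty function and minimize the residual of the resulting system. The relations in the theorem are then obtained as limits of a single gradient estimate. The proof uses only differential calculus, compactness and the fact that an affine function attains its minimum over a polytope at a vertex.
\end{abstract}

\section{Introduction}
In a mathematical program with equilibrium constraints, some of the variables have to solve a variational problem in which the others act as parameters. We consider programs of the form
\begin{eqnarray*}
\mbox{(MPEC)}\qquad\min_{x,y} &&F(x,y)\\
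\mbox{s.t.}&& 0\in \phi(x,y)+\widehat N_\Gamma(y),\\
&&G(x,y)\leq 0,
\end{eqnarray*}
where $\widehat N_\Gamma$ is the regular normal cone to the possibly nonconvex set $\Gamma:=\{y\in\R^m\mid g(y)\leq0\}$. Throughout, $\phi:\R^n\times\R^m\to\R^m$ and $G:\R^n\times\R^m\to\R^p$ are of class $C^1$ and $g:\R^m\to\R^q$ is of class $C^2$. The objective $F$ plays no role below.

Ye and Ye \cite{YeYe} showed that calmness of the perturbed constraints, or equivalently the metric subregularity constraint qualification (MSCQ), makes local solutions M-stationary. Gfrerer and Ye \cite[Theorem 5]{GY17} found a sufficient condition for MSCQ in terms of derivatives at the reference point. It requires no more than MSCQ of the separate systems $g(y)\leq 0$ and $G(x,y)\leq0$. The lower level multipliers may therefore form an unbounded polyhedron, and yet only its extreme points have to be tested.

The proof in \cite{GY17} works on the graph of $\widehat N_\Gamma$. It starts from a criterion for metric subregularity in terms of directional limiting normals, which rests on the theory of \cite{Gfr13}. These normals are estimated through an exact formula for the tangent cones to $\Gr\widehat N_\Gamma$ at all nearby points \cite[Theorem 4]{GY17}; see also \cite{GfrOut16,ChiHi17}. An extreme multiplier is then reached by means of a uniform bound on directional multipliers and duality for two nested linear programs. Derivatives of normal cone mappings have since been treated in greater generality and by calculus rules \cite{BGO19,Ben19}, and the theorem is restated and used in \cite[Section 4]{GY19}. We are not aware, however, of a second proof of it.

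Our aim is to prove the theorem without any of these tools. We replace $\widehat N_\Gamma(y)$ by $r\nabla P(y)$, where $P(y)=\frac13\sum_i\max\{g_i(y),0\}^3$ and $r$ is large. This has two effects. First, the second-order information is carried by an ordinary Hessian, which is the Hessian of $\lambda^Tg$ plus a positive semidefinite term, with an explicit multiplier $\lambda$. Second, this multiplier is determined by the constraint violations, and under MSCQ this forces its limit into a \emph{bounded} face of the multiplier set. It then suffices to pick a vertex of that face.

The individual devices have a history. Deriving multipliers from penalties goes back at least to McShane \cite{McS73}, and the link between positive multipliers and violated constraints underlies quasinormality \cite{Hes75,BerOzd02} and its directional version \cite{BYZ19}. Smoothing a variational inequality and passing to the limit in the adjoint equation is classical in optimal control \cite{Bar84,MigPue84}. Producing almost stationary points of a residual when an error bound fails is Ioffe's \cite{Iof79} use of Ekeland's principle, and keeping track of their direction follows Gfrerer \cite{Gfr13}. Andreani, Haeser, Prado and Secchin \cite{AHPS} proved, for constraints with locally Lipschitz derivatives, that MSCQ is equivalent to relaxed quasinormality and yields bounded multiplier estimates in an augmented Lagrangian method. Lemmas \ref{LemPos} and \ref{LemOuter} are variants of these facts. Finally, the Taylor expansion in Step 4 of our proof, and the passage from a convex combination of extreme multipliers to a single one, already occur in \cite{GY17}. Our contribution is the way these devices are combined. No result of the cited papers is assumed.

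Section 2 fixes the definitions and proves the one consequence of MSCQ that we need. Section 3 shows that $r\nabla P$ approximates $\widehat N_\Gamma$. The theorem is stated and proved in section 4.

As for notation, norms are Euclidean, $\B(z;\rho)$ is a closed ball, and $\dist{z,S}$ is the distance from $z$ to $S$, with $\dist{z,\emptyset}=\infty$. The polar cone and the orthogonal complement of $S$ are $S^\circ$ and $S^\perp$. For a vector $a$ we write $a_+$ for its componentwise positive part and put $I^+(a):=\{i\mid a_i>0\}$. The symbol $\nabla$ stands for a Jacobian or a gradient and $\nabla^2$ for a Hessian. For a scalar function $f$ we abbreviate $\skalp{\nabla f(z),e}$ to $\nabla f(z)e$.

\section{Basic definitions and a preliminary result}
We use the terminology of \cite{GY17,RoWe98}.

\begin{definition}
Let $z\in S\subset\R^l$. The {\em tangent cone} $T_S(z)$ consists of all limits of sequences $(z_k-z)/t_k$ with $z_k\in S$ and $t_k\downarrow0$. The {\em regular normal cone} $\widehat N_S(z)$ consists of all $z^\ast$ with $\skalp{z^\ast,z'-z}\leq o(\norm{z'-z})$ for $z'\in S$. For $z\notin S$ we put $\widehat N_S(z):=\emptyset$.
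\end{definition}

\begin{definition}
A set-valued map $M$ with $0\in M(\zb)$ is {\em metrically subregular} at $(\zb,0)$ if, for some $\kappa>0$ and all $z$ near $\zb$,
\[\dist{z,M^{-1}(0)}\leq\kappa\,\dist{0,M(z)}.\]
A system $h(z)\leq0$ with $h:\R^l\to\R^s$ satisfies {\em MSCQ} at a feasible point $\zb$ if this holds for $M(z)=h(z)-\R^s_-$, in which case $\dist{0,M(z)}=\norm{h(z)_+}$.
\end{definition}

For $y\in\Gamma$ and $y^\ast\in\R^m$, the {\em multiplier set} and the {\em critical cone} are
\[\Lambda(y,y^\ast):=\{\lambda\in\R^q_+\mid \nabla g(y)^T\lambda=y^\ast,\ \lambda^Tg(y)=0\},\qquad K(y,y^\ast):=T_\Gamma(y)\cap\{y^\ast\}^\perp.\]
We write $\E(y,y^\ast)$ for the set of extreme points of $\Lambda(y,y^\ast)$, and for $v\in K(y,y^\ast)$ we put
\[\Lambda(y,y^\ast;v):=\argmax\{v^T\nabla^2(\lambda^Tg)(y)v\mid\lambda\in\Lambda(y,y^\ast)\}.\]

We shall twice use Fermat's rule in the following form, which results from moving in the direction $-\nabla f(z)$: if $f$ is differentiable at $z$ and $\varepsilon>0$, then
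\begin{equation}\label{EqFermat}
z\mbox{ is a local minimizer of }f+\varepsilon\norm{\cdot-z_0}\quad\Longrightarrow\quad\norm{\nabla f(z)}\leq\varepsilon.
\end{equation}

MSCQ enters the proof, at both levels, only through the next lemma.

\begin{lemma}\label{LemPos}
Let $h:\R^l\to\R^s$ be of class $C^1$ and let $h(z)\leq0$ satisfy MSCQ at $\zb$. Suppose that $\alpha>0$, $z_k\to\zb$, $r_k>0$ and $\mu\in\R^s$ satisfy
\[r_k\big(h_i(z_k)_+\big)^\alpha\to\mu_i,\qquad i=1,\ldots,s.\]
Then there is a vector $e$ with $\nabla h_i(\zb)e>0$ for all $i\in I^+(\mu)$. In particular, $\nabla h(\zb)^T\mu=0$ implies $\mu=0$.
\end{lemma}
\begin{proof}
We may assume $\mu\neq0$. Then $\delta_k:=\norm{h(z_k)_+}$ is positive for large $k$ and tends to $0$, and $h(z_k)_+/\delta_k\to a/\norm{a}$ with $a_i:=\mu_i^{1/\alpha}$. By MSCQ there are points $z_k'$ with $h(z_k')\leq0$ and $\norm{z_k-z_k'}\leq\kappa\delta_k$. Along a subsequence, $(z_k-z_k')/\delta_k$ converges to some $e$. For $i\in I^+(\mu)$ the mean value theorem gives
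\[\nabla h_i(\zb)e=\lim_{k\to\infty}\frac{h_i(z_k)-h_i(z_k')}{\delta_k}\geq\lim_{k\to\infty}\frac{h_i(z_k)}{\delta_k}=\frac{a_i}{\norm a}>0.\]
Hence $\mu^T\nabla h(\zb)e>0$, which proves the last assertion as well.
\end{proof}

\section{Approximation of the normal cone by a cubic penalty}
For $y\in\R^m$ and $r>0$ define
\[P(y):=\frac13\sum_{i=1}^q\big(g_i(y)_+\big)^3,\qquad \ell_i(r,y):=r\big(g_i(y)_+\big)^2,\quad i=1,\ldots,q.\]
The function $P$ is nonnegative, of class $C^2$, and vanishes exactly on $\Gamma$. With $\lambda=\ell(r,y)$ we have $r\nabla P(y)=\nabla g(y)^T\lambda$ and
\begin{equation}\label{EqHess}
r\,w^T\nabla^2P(y)w=w^T\nabla^2(\lambda^Tg)(y)w+2\sum_{i=1}^q\sqrt{r\lambda_i}\,\big(\nabla g_i(y)w\big)^2\qquad\forall w\in\R^m,
\end{equation}
where, as always, $\nabla^2(\lambda^Tg)=\sum_i\lambda_i\nabla^2g_i$.

We first show that every regular normal is close to a penalty gradient. This is a standard approximation argument, cf.\ \cite[Chapter 8]{RoWe98}, and needs no constraint qualification.

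\begin{lemma}\label{LemInner}
Let $y^\ast\in\widehat N_\Gamma(y)$ and $\varepsilon>0$. For every sufficiently large $r$ there is a point $y_r$ with $\norm{y_r-y}\leq\varepsilon$ and $\norm{r\nabla P(y_r)-y^\ast}\leq\varepsilon$.
\end{lemma}
\begin{proof}
Put $\psi(y'):=\varepsilon\norm{y'-y}-\skalp{y^\ast,y'-y}$. As $y^\ast$ is a regular normal, there is $\rho\in(0,\varepsilon]$ such that $\psi>0$ on $\Gamma\cap S$, where $S$ is the boundary of $\B(y;\rho)$. Thus $P$ is positive on the compact set $\{y'\in S\mid\psi(y')\leq0\}$, and so $\psi+rP>0$ on $S$ for all large $r$. Since $\psi+rP$ vanishes at $y$, its minimum over $\B(y;\rho)$ is then attained at an interior point $y_r$. Now apply \eqref{EqFermat}.
\end{proof}

Conversely, under MSCQ, limits of penalty gradients are regular normals.

\begin{lemma}\label{LemOuter}
Let $g(y)\leq0$ satisfy MSCQ at $\yb$. Then $\yb$ has a neighborhood $V$ with the following property. If $r_k\to\infty$, $V\ni y_k\to y$ and $r_k\nabla P(y_k)\to y^\ast$, then $y\in\Gamma$, $y^\ast\in\widehat N_\Gamma(y)$, and a subsequence of $\ell(r_k,y_k)$ converges to an element of $\Lambda(y,y^\ast)$.
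\end{lemma}
\begin{proof}
There are $c>0$ and a neighborhood $V$ of $\yb$ on which $\norm{\ell(1,\cdot)}\leq c\norm{\nabla P(\cdot)}$. Otherwise we could find $y_k'\to\yb$ with $\norm{\ell(1,y_k')}>k\norm{\nabla g(y_k')^T\ell(1,y_k')}$. A cluster point $\mu$ of $\ell(1,y_k')/\norm{\ell(1,y_k')}$ would then be a unit vector with $\nabla g(\yb)^T\mu=0$, contrary to Lemma \ref{LemPos} with $\alpha=2$.

For sequences as in the statement we thus have $\norm{\ell(r_k,y_k)}\leq c\norm{r_k\nabla P(y_k)}$. So $\ell(r_k,y_k)$ is bounded and has a cluster point $\lambda\geq0$, and $\nabla g(y)^T\lambda=y^\ast$. From $(g_i(y_k)_+)^2=\ell_i(r_k,y_k)/r_k\to0$ we get $y\in\Gamma$, and clearly $\lambda_i=0$ when $g_i(y)<0$. Hence $\lambda\in\Lambda(y,y^\ast)$. Finally, $0\geq\lambda^Tg(y')=\skalp{y^\ast,y'-y}+o(\norm{y'-y})$ for $y'\in\Gamma$, so $y^\ast\in\widehat N_\Gamma(y)$.
\end{proof}

\section{Sufficient condition for MSCQ}
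We write $z=(x,y)$ and put
\[M_{\rm MPEC}(z):=\begin{pmatrix}\phi(z)+\widehat N_\Gamma(y)\\ G(z)-\R^p_-\end{pmatrix},\qquad\Omega:=M_{\rm MPEC}^{-1}(0).\]
Fix $\zb=(\xb,\yb)\in\Omega$, and let $\yba:=-\phi(\zb)$ and $K:=K(\yb,\yba)$. The cone $T_{\R^p_-}(G(\zb))$ consists of the vectors whose $i$th component is nonpositive whenever $G_i(\zb)=0$, and $N_{\R^p_-}(G(\zb))=\{\eta\in\R^p_+\mid\eta^TG(\zb)=0\}$.

The theorem involves the cone $T_{\Gr\widehat N_\Gamma}(\yb,\yba)$, which is evaluated in \cite[Theorem 4]{GY17} as
\begin{equation}\label{EqExplicit}
\big\{(v,v^\ast)\mid v\in K,\ \exists\lambda\in\Lambda(\yb,\yba;v):\ v^\ast-\nabla^2(\lambda^Tg)(\yb)v\in N_K(v)\big\},
\end{equation}
with $N_K(v)=K^\circ\cap\{v\}^\perp$. In order not to rely on this identity, we prove the theorem for each of the two sets.

\begin{theorem}[{\cite[Theorem 5]{GY17}}]\label{ThMain}
Let $\T$ be either the cone $T_{\Gr\widehat N_\Gamma}(\yb,\yba)$ or the set \eqref{EqExplicit}. Suppose that $g(y)\leq0$ satisfies MSCQ at $\yb$, that $G(z)\leq0$ satisfies MSCQ at $\zb$, and that
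\begin{equation}\label{EqND}
\nabla_xG(\zb)^T\eta=0,\ \eta\in N_{\R^p_-}(G(\zb))\quad\Longrightarrow\quad\nabla_yG(\zb)^T\eta=0.
\end{equation}
Suppose also that the system
\begin{align}
&\nabla G(\zb)(u,v)\in T_{\R^p_-}(G(\zb)),\label{EqC1}\\
&\big(v,-\nabla_x\phi(\zb)u-\nabla_y\phi(\zb)v\big)\in\T,\label{EqC2}\\
&-\nabla_x\phi(\zb)^Tw+\nabla_xG(\zb)^T\eta=0,\quad\eta\in N_{\R^p_-}(G(\zb)),\quad\eta^T\nabla G(\zb)(u,v)=0,\label{EqC3}\\
&\nabla g_i(\yb)w=0,\ i\in I^+(\lambda),\quad w^T\big(\nabla_y\phi(\zb)+\nabla^2(\lambda^Tg)(\yb)\big)w-\eta^T\nabla_yG(\zb)w\leq0\label{EqC4}
\end{align}
has no solution with $(u,v)\neq0$, $\lambda\in\Lambda(\yb,\yba;v)\cap\E(\yb,\yba)$, $\eta\in\R^p_+$ and $w\neq0$. Then $M_{\rm MPEC}$ is metrically subregular at $(\zb,0)$.
\end{theorem}

\begin{proof}
We assume that metric subregularity fails and construct a solution of the excluded kind. When we pass to subsequences, the terms keep their original indices.

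\medskip\noindent{\em Step 1: the direction $(u,v)$.}
There are points $z_k=(x_k,y_k)\to\zb$ with $d_k:=\dist{z_k,\Omega}>k^2\dist{0,M_{\rm MPEC}(z_k)}$. Hence $y_k\in\Gamma$, and for some $y_k^\ast\in\widehat N_\Gamma(y_k)$,
\begin{equation}\label{EqFail}
\big\|\big(\phi(z_k)+y_k^\ast,\,G(z_k)_+\big)\big\|<d_k/k^2.
\end{equation}
Put $t_k:=\norm{z_k-\zb}\geq d_k>0$. We may assume that $(z_k-\zb)/t_k$ converges to a unit vector $(u,v)$. By \eqref{EqFail}, $G(z_k)_+=o(t_k)$ and $y_k^\ast=-\phi(z_k)+o(t_k)$. The first relation gives \eqref{EqC1}. The second gives $(y_k^\ast-\yba)/t_k\to-\nabla\phi(\zb)(u,v)$, and hence \eqref{EqC2} for $\T=T_{\Gr\widehat N_\Gamma}(\yb,\yba)$.

\medskip\noindent{\em Step 2: minimizing the penalized residual.}
Let
\[f_r(z):=\big\|\big(\phi(z)+r\nabla P(y),\,G(z)_+\big)\big\|.\]
Take $V$ from Lemma \ref{LemOuter} and fix $k\geq2$ so large that $B_k:=\B(z_k;d_k/k)\subset\R^n\times V$. We claim that for all sufficiently large $r$,
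\begin{equation}\label{EqClaim}
\inf_z\Big(f_r(z)+\frac1k\norm{z-z_k}\Big)<\frac{d_k}{k^2}\qquad\mbox{and}\qquad f_r>0\ \mbox{ on }B_k.
\end{equation}
For the first assertion, apply Lemma \ref{LemInner} to $(y_k,y_k^\ast)$ and take $z=(x_k,y_r)$. Since \eqref{EqFail} is strict and $\phi,G$ are continuous, any sufficiently small $\varepsilon$ will do. If the second assertion failed for a sequence $r\to\infty$, the corresponding zeros of $f_r$ would have a cluster point $z\in B_k$. It would satisfy $G(z)\leq0$ and, by Lemma \ref{LemOuter}, $-\phi(z)\in\widehat N_\Gamma(y)$. This is impossible because $B_k\cap\Omega=\emptyset$.

Choose $r_k\geq t_k^{-6}$ satisfying \eqref{EqClaim}. Let $\zt_k=(\tilde x_k,\yt_k)$ be a global minimizer of the continuous and coercive function $f_{r_k}+\frac1k\norm{\cdot-z_k}$, and put $\sigma_k:=f_{r_k}(\zt_k)$. By \eqref{EqClaim} we have $\zt_k\in B_k$ and $0<\sigma_k<d_k/k^2$. In particular,
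\begin{equation}\label{EqSameDir}
(\zt_k-\zb)/t_k\to(u,v),\qquad r_k\nabla P(\yt_k)=-\phi(\zt_k)+o(t_k).
\end{equation}
Since $f_{r_k}^2$ is of class $C^1$ and $\sigma_k>0$, the function $f_{r_k}$ is differentiable at $\zt_k$, and \eqref{EqFermat} yields $\norm{\nabla f_{r_k}(\zt_k)}\leq1/k$. In terms of the unit vectors
\[(w_k,\eta^k):=\frac1{\sigma_k}\big(-\phi(\zt_k)-r_k\nabla P(\yt_k),\ G(\zt_k)_+\big),\]
the $x$- and $y$-components of this estimate give
\begin{align}
-\nabla_x\phi(\zt_k)^Tw_k+\nabla_xG(\zt_k)^T\eta^k&\to0,\label{EqStatX}\\
\big(\nabla_y\phi(\zt_k)^T+r_k\nabla^2P(\yt_k)\big)w_k-\nabla_yG(\zt_k)^T\eta^k&\to0.\label{EqStatY}
\end{align}

\medskip\noindent{\em Step 3: passing to the limit.}
We may assume that $(w_k,\eta^k)$ converges to a unit vector $(w,\eta)$ with $\eta\geq0$. By \eqref{EqSameDir} and Lemma \ref{LemOuter} we may also assume that $\lambda^k:=\ell(r_k,\yt_k)$ converges to some $\lb\in\Lambda(\yb,\yba)$.

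If $\eta_i>0$, then $G_i(\zt_k)>0$ for large $k$. Hence $G_i(\zb)=0$ and $\nabla G_i(\zb)(u,v)\geq0$, with equality by \eqref{EqC1}. Together with \eqref{EqStatX} this proves \eqref{EqC3}. If $w=0$, then \eqref{EqC3} and \eqref{EqND} give $\nabla G(\zb)^T\eta=0$. Lemma \ref{LemPos}, applied with $\alpha=1$ to $\sigma_k^{-1}G(\zt_k)_+\to\eta$, then gives $\eta=0$, a contradiction. Thus $w\neq0$.

Let $Q(\lambda)$ denote the left-hand side of the inequality in \eqref{EqC4}, which is an affine function of $\lambda$. Taking the inner product of \eqref{EqStatY} with $w_k$ and inserting \eqref{EqHess}, we obtain
\[2\sum_{i=1}^q\sqrt{r_k\lambda_i^k}\,\big(\nabla g_i(\yt_k)w_k\big)^2\to-Q(\lb).\]
Every summand is nonnegative, and $r_k\lambda_i^k\to\infty$ for $i\in I^+(\lb)$. Therefore
\begin{equation}\label{EqBar}
Q(\lb)\leq0,\qquad\nabla g_i(\yb)w=0,\ i\in I^+(\lb).
\end{equation}

\medskip\noindent{\em Step 4: the extreme multiplier.}
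The set
\[\Delta:=\{\lambda\in\Lambda(\yb,\yba)\mid\lambda_i=0,\ i\notin I^+(\lb)\}\]
is a face of $\Lambda(\yb,\yba)$ containing $\lb$. Lemma \ref{LemPos}, applied with $\alpha=2$ to $\lambda^k\to\lb$, provides $e$ with $\nabla g_i(\yb)e>0$ for $i\in I^+(\lb)$. Every $\lambda\in\Delta$ satisfies $\sum_{i\in I^+(\lb)}\lambda_i\nabla g_i(\yb)e=\skalp{\yba,e}$, so $\Delta$ is bounded. Hence $Q$ attains its minimum over $\Delta$ at a vertex. This vertex lies in $\E(\yb,\yba)$ because $\Delta$ is a face, and it satisfies \eqref{EqC4} by \eqref{EqBar}.

It remains to check that $v\in K$ and $\Delta\subset\Lambda(\yb,\yba;v)$. If $\lambda_i^k>0$, then $g_i(y_k)\leq0<g_i(\yt_k)$. As $(y_k-\yb)/t_k$ and $(\yt_k-\yb)/t_k$ both tend to $v$, it follows that
\begin{equation}\label{EqActive}
g_i(\yb)=0,\quad\nabla g_i(\yb)v=0\qquad\mbox{whenever $\lambda_i^k>0$ for infinitely many $k$.}
\end{equation}
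Thus $\skalp{\yba,v}=\lb^T\nabla g(\yb)v=0$. Since $y_k\in\Gamma$, we conclude that $v\in K$.

Now let $\lambda\in\Delta$ and $\lambda'\in\Lambda(\yb,\yba)$. For large $k$ we have $\lambda^Tg(\yt_k)\geq0$, because $g_i(\yt_k)>0$ for $i\in I^+(\lb)$. Moreover, $g_i(\yt_k)_+=(\lambda_i^k/r_k)^{1/2}=O(t_k^3)$ for every $i$ by the choice of $r_k$. Hence $(\lambda-\lambda')^Tg(\yt_k)\geq-O(t_k^3)$. The function $(\lambda-\lambda')^Tg$ and its gradient vanish at $\yb$, so Taylor's formula gives
\[\frac12v^T\nabla^2\big((\lambda-\lambda')^Tg\big)(\yb)v=\lim_{k\to\infty}\frac{(\lambda-\lambda')^Tg(\yt_k)}{t_k^2}\geq0.\]
Thus $\lambda\in\Lambda(\yb,\yba;v)$, and the theorem is proved for $\T=T_{\Gr\widehat N_\Gamma}(\yb,\yba)$.

\medskip\noindent{\em Step 5: the explicit form of \eqref{EqC2}.}
Let $\T$ be the set \eqref{EqExplicit}. Only \eqref{EqC2} is left to prove. By \eqref{EqSameDir} we have $\nabla g(\yt_k)^T\lambda^k=-\phi(\zt_k)+o(t_k)$, and expanding both sides at $\zb$ yields
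\[\xi_k:=\frac{\nabla g(\yb)^T\lambda^k-\yba}{t_k}\ \to\ \xi:=-\nabla\phi(\zb)(u,v)-\nabla^2(\lb^Tg)(\yb)v.\]
For large $k$, \eqref{EqActive} applies to every $i\in I^+(\lambda^k)$. So for all $v'\in K$ we have $t_k\skalp{\xi_k,v'}=\sum_i\lambda_i^k\nabla g_i(\yb)v'\leq0$, with equality for $v'=v$. Hence $\xi\in K^\circ\cap\{v\}^\perp$. Since $\lb\in\Delta\subset\Lambda(\yb,\yba;v)$, this proves \eqref{EqC2}.
\end{proof}

We close with an example in which the restriction to extreme multipliers is essential, and in which one can see how the penalty enforces it.

\begin{example}\rm
Let $n=m=2$, $\xb=\yb=0$ and
\[\phi(x,y)=y-x,\qquad G(x,y)=x,\qquad g(y)=(y_2-y_1^2,\,-y_2).\]
Moving $y_2$ to the nearest point of $[0,y_1^2]$ shows that $g(y)\leq0$ satisfies MSCQ, and the assumptions on $G$ are evident. Here $\Lambda(\yb,\yba)$ is the ray $\{(s,s)\mid s\geq0\}$. At its only extreme point $\lambda=0$, the inequality in \eqref{EqC4} reads $\norm w^2\leq0$, so Theorem \ref{ThMain} applies. On the other hand,
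\[u=(0,-1),\quad v=0,\quad\eta=(1,0),\quad w=(-1,0)\]
solve \eqref{EqC1}--\eqref{EqC4} with the non-extreme multiplier $\lambda=(1,1)\in\Lambda(\yb,\yba;0)$. The penalty never produces this multiplier. The two lower level constraints cannot be violated at the same point, so $0$ is the only element of the ray that is a limit of vectors $\ell(r,y)$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AHPS} R. Andreani, G. Haeser, R. W. Prado and L. D. Secchin, {\em Primal-dual global convergence of an augmented Lagrangian method under the error bound condition}, preprint, Optimization Online, 2025, revised 2026.

\bibitem{BYZ19} K. Bai, J. J. Ye and J. Zhang, {\em Directional quasi/pseudo-normality as sufficient conditions for metric subregularity}, arXiv:1904.02772.

\bibitem{Bar84} V. Barbu, {\em Optimal Control of Variational Inequalities}, Pitman, Boston, 1984.

\bibitem{Ben19} M. Benko, {\em On inner calmness*, generalized calculus, and derivatives of the normal cone mapping}, arXiv:1910.13309.

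\bibitem{BGO19} M. Benko, H. Gfrerer and J. V. Outrata, {\em Stability analysis for parameterized variational systems with implicit constraints}, arXiv:1902.07464.

\bibitem{BerOzd02} D. P. Bertsekas and A. E. Ozdaglar, {\em Pseudonormality and a Lagrange multiplier theory for constrained optimization}, J. Optim. Theory Appl., 114 (2002), pp. 287--343.

\bibitem{ChiHi17} N. H. Chieu and L. V. Hien, {\em Computation of graphical derivative for a class of normal cone mappings under a very weak condition}, SIAM J. Optim., 27 (2017), pp. 190--204.

\bibitem{Gfr13} H. Gfrerer, {\em On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs}, Set-Valued Var. Anal., 21 (2013), pp. 151--176.

\bibitem{GfrOut16} H. Gfrerer and J. V. Outrata, {\em On computation of generalized derivatives of the normal-cone mapping and their applications}, Math. Oper. Res., 41 (2016), pp. 1535--1556.

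\bibitem{GY17} H. Gfrerer and J. J. Ye, {\em New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis}, SIAM J. Optim., 27 (2017), pp. 842--865; arXiv:1611.07891.

\bibitem{GY19} H. Gfrerer and J. J. Ye, {\em New sharp necessary optimality conditions for mathematical programs with equilibrium constraints}, arXiv:1906.09558.

\bibitem{Hes75} M. R. Hestenes, {\em Optimization Theory: The Finite Dimensional Case}, Wiley, New York, 1975.

\bibitem{Iof79} A. D. Ioffe, {\em Regular points of Lipschitz functions}, Trans. Amer. Math. Soc., 251 (1979), pp. 61--69.

\bibitem{McS73} E. J. McShane, {\em The Lagrange multiplier rule}, Amer. Math. Monthly, 80 (1973), pp. 922--925.

\bibitem{MigPue84} F. Mignot and J.-P. Puel, {\em Optimal control in some variational inequalities}, SIAM J. Control Optim., 22 (1984), pp. 466--476.

\bibitem{RoWe98} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis}, Springer, Berlin, 1998.

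\bibitem{YeYe} J. J. Ye and X. Y. Ye, {\em Necessary optimality conditions for optimization problems with variational inequality constraints}, Math. Oper. Res., 22 (1997), pp. 977--997.
\end{thebibliography}
\end{document}
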